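\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Ridge Leverage Scores Are Shapley Values\\ up to a Sharp Dimension-Free Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data Shapley averages the contribution of a datapoint over exponentially many training sets, and ridge leverage scores have been proposed as a cheap substitute.
We determine when the substitution is valid.
Let $\eta$ be the largest squared norm of a datapoint divided by the ridge parameter.
For any $n$ points in any dimension, the Shapley value of each point under the A-optimality utility lies between $1/(1+\eta)$ and $1+\eta\ln n$ times its ridge leverage score.
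We extend the comparison to validation loss.
For any validation set, a weighted leverage score gives the expected Data Shapley values of Bayesian ridge regression with relative $\ell_1$ error at most $8\eta$.
For observed labels, Data Shapley is approximated by the influence function integrated along the regularization path, again with error of first order in $\eta$.
No assumption is made on the distribution, rank or conditioning of the features, so the results cover kernel methods.
Finally, we show that no score computed from a point and the second moments of the dataset achieves a better worst-case order of error.
\end{abstract}

Data Shapley~\cite{ghorbani,jia} divides the performance of a model among its training points by the rule of Shapley~\cite{shapley}.
Its definition involves a model for every subset of the data, so it is usually estimated by retraining on sampled subsets.
Leverage scores and influence functions~\cite{koh} need only the full dataset.
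Mendoza-Smith~\cite{mendoza} proposed ridge leverage scores~\cite{alaoui,cohen} as a surrogate for Data Shapley, and argued for them through the Shapley axioms and through A- and D-optimal design.
Sharing some axioms does not make two valuations close, however.
This leaves open the question on which the proposal depends: does a geometric score approximate the Shapley value, and if so, for which utility and with what error?

The nearest earlier results concern limits or random data.
The theory of Aumann and Shapley~\cite{aumann} identifies the limit of the Shapley value when a fixed smooth game is divided among ever smaller players.
That limit does not cover datasets whose dimension and condition number grow with their size.
Kwon, Rivas and Zou~\cite{kwon} express distributional Shapley values for regression through leverage scores relative to random samples, under assumptions on the data distribution.
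Tamine et al.~\cite{tamine} find the leading term of the Shapley value for independently drawn players and smooth utilities of a mean embedding.
For kernel ridge regression, which is also used to value fine-tuning data for language models~\cite{freeshap}, Shin, Rho and Kang~\cite{shin} bound the effect of approximating the kernel, and still sample coalitions.
Musco and Witter~\cite{musco} use the leverage scores of coalitions to guide such sampling.
We know of no earlier dimension-free comparison between the leverage scores and the exact Shapley values of an arbitrary dataset.

We give such a comparison in terms of one parameter $\eta$, the size of the largest player relative to the ridge.
(i) We bound the ratio of Shapley value to ridge leverage for every player under A-optimality, and find the corresponding score for D-optimality (Theorem~\ref{thm:lev}).
(ii) We give deterministic formulas for Data Shapley under validation loss, both on average over a Bayesian model (Theorem~\ref{thm:val}) and for the labels actually observed (Theorem~\ref{thm:labels}).
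(iii) We prove matching lower bounds for all scores based on second moments (Theorem~\ref{thm:lower}).
The upper bounds rest on differential inequalities for the expected inverse of a subsampled covariance matrix.
They use no matrix concentration, which is why the dimension does not appear even in a logarithm.

\section{Leverage scores as approximations of the Shapley value}

\paragraph{Players and values}
Player $i\in[n]$ owns a matrix $X_i\in\R^{m_i\times d}$ whose rows are datapoints, and a label vector $y_i\in\R^{m_i}$.
The usual case is a single row $X_i=x_i^\top$; several rows model a seller in a data market.
We write $X_S,y_S$ for the stacked data of $S\subseteq[n]$, and $X,y$ for the data of all players.
Unmarked norms are Euclidean or spectral.
As in~\cite{mendoza}, the ridge parameter $\lambda>0$ is the same for all coalitions. Put
\[
\eta_i:=\|X_i\|^2/\lambda,\qquad\text{and let $\eta>0$ be any upper bound on }\max_i\eta_i .
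\]
For single points in the unit ball we can take $\eta=1/\lambda$.
If the training loss is averaged and $\gamma=\lambda/n$ is the penalty, then small $\eta$ means $\gamma\gg1/n$, the usual range in the analysis of kernel ridge regression~\cite{mourtada}.
Features in a Hilbert space are covered by restricting to the span of the training and validation points.

For a utility $U:2^{[n]}\to\R$, let $\Delta_iU(S)=U(S\cup\{i\})-U(S\setminus\{i\})$.
Let $\E_t$ denote expectation over a set $S$ that contains each player independently with probability $t$.
By Owen's formula~\cite{owen}, the Shapley value is
\begin{equation}\label{eq:owen}
\phi_i(U)=\int_0^1\E_t\,\Delta_iU(S)\,dt .
\end{equation}
It is linear in $U$, and $\sum_i\phi_i(U)=U([n])-U(\emptyset)$.
Each score below arises from \eqref{eq:owen} by giving every player weight $t$, in place of keeping it with probability $t$, and replacing $\Delta_i$ by the derivative in the weight of player $i$.
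This is the diagonal formula of Aumann and Shapley~\cite{aumann}, known in feature attribution as integrated gradients~\cite{sundararajan}.
Our contribution is to evaluate it for these games and to bound its error.

\paragraph{A- and D-optimality}
The ridge leverage of player $i$ and the statistical dimension are
\[
\ell_i^{(\lambda)}=\Tr\big(X_i(X^\top X+\lambda I)^{-1}X_i^\top\big),\qquad k_\lambda=\sum_i\ell_i^{(\lambda)} .
\]
Up to a shift and a scaling, the two design utilities of~\cite{mendoza} are
\[
U_{\rm A}(S)=d-\lambda\Tr\big((X_S^\top X_S+\lambda I)^{-1}\big),\qquad
U_{\rm D}(S)=\ln\det\big(I+X_S^\top X_S/\lambda\big).
\]
Note that $U_{\rm A}(\emptyset)=0$ and $U_{\rm A}([n])=k_\lambda$.
Define also $\psi_i^{\rm D}=\int_\lambda^\infty\ell_i^{(s)}\,ds/s$, which is the trace of the $i$-th diagonal block of $\ln(I+XX^\top/\lambda)$.

\begin{theorem}[Shapley values and ridge leverage]\label{thm:lev}
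For every dataset, every $\lambda>0$ and every player $i$,
\begin{align}
\frac{\ell_i^{(\lambda)}}{1+\eta_i}&\;\le\;\phi_i(U_{\rm A})\;\le\;(1+\eta\ln n)\,\ell_i^{(\lambda)},\tag{A}\\
\frac{\psi_i^{\rm D}}{1+\eta_i}&\;\le\;\phi_i(U_{\rm D})\;\le\;(1+\eta)\,\psi_i^{\rm D}.\tag{D}
\end{align}
Moreover,
$\|\phi(U_{\rm A})-\ell^{(\lambda)}\|_1\le2\sum_i\frac{\eta_i}{1+\eta_i}\ell_i^{(\lambda)}\le2\eta k_\lambda$.
\end{theorem}

Appendix~\ref{app:lev} contains the proof.
For points in the unit ball and $\lambda=\sqrt n$, ridge leverage gives every Shapley value, however small, to relative error $(\ln n)/\sqrt n$.
The bound also limits manipulation in a data market.
Leverage is additive over rows, so regrouping the rows among at most $n$ accounts, each obeying the bound $\eta$, changes a seller's total payment by a factor of at most $(1+\eta)(1+\eta\ln n)$.

Regularization is essential.
Take $d=1$ and the points $1,\varepsilon,\dots,\varepsilon$.
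All of them are interchangeable in the game that rewards the span, yet the first has almost all of the ordinary leverage.
In particular, the symmetry asserted for ordinary leverage in~\cite[Theorem~1]{mendoza} does not hold in general. We use no theorem from that paper.

\paragraph{Arbitrary validation sets}
Let $\theta_S=(X_S^\top X_S+\lambda I)^{-1}X_S^\top y_S$ be the ridge estimator.
Suppose that $y=X\theta+\zeta$, with independent $\theta\sim N(0,I)$ and $\zeta\sim N(0,\lambda I)$.
Then $\theta_S-\theta$ has covariance $\lambda(X_S^\top X_S+\lambda I)^{-1}$.
If the validation features have second-moment matrix $M$, training on $S$ therefore reduces the expected squared validation error by
\[
U_M(S)=\Tr M-\lambda\Tr\big(M(X_S^\top X_S+\lambda I)^{-1}\big).
\]
By linearity, $\phi(U_M)$ is the expected Data Shapley vector. The case $M=I$ is $U_{\rm A}$.
With $H_t=tX^\top X+\lambda I$, define the weighted leverage score
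\[
\psi_i^M=\Tr\big(X_i\widetilde MX_i^\top\big),\qquad
\widetilde M=\lambda\int_0^1H_t^{-1}MH_t^{-1}\,dt .
\]
In an eigenbasis of $X^\top X$, with eigenvalues $\mu_j$, we have
\[
\widetilde M_{jk}=M_{jk}\,\frac{\ln(\lambda+\mu_j)-\ln(\lambda+\mu_k)}{\mu_j-\mu_k},
\]
where the quotient means $1/(\lambda+\mu_j)$ if $\mu_j=\mu_k$.
Thus one eigendecomposition gives all the scores without any labels, and $\psi^I=\ell^{(\lambda)}$.

\begin{theorem}[Expected Data Shapley]\label{thm:val}
For every dataset, every $\lambda>0$ and every $M\succeq0$,
\[
\|\phi(U_M)-\psi^M\|_1\;\le\;8\eta\,\|\phi(U_M)\|_1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:val}.

\paragraph{Observed labels}
We now drop the Bayesian model and value the labels that were observed.
Fix a validation point $v\in\R^d$ and a function $F\in C^3(\R)$, and let
\[
U(S)=F(v^\top\theta_S).
\]
Squared validation loss is $F(z)=-(z-y_v)^2$, and a larger validation set is handled by averaging.
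Let $\theta_t=tH_t^{-1}X^\top y$ be the full-data ridge solution with parameter $\lambda/t$. Put
\[
b_t=XH_t^{-1}v,\qquad r_t=y-X\theta_t,\qquad
\psi_i=\int_0^1F'(v^\top\theta_t)\;b_{t,i}^\top r_{t,i}\,dt ,
\]
where $b_{t,i}$ and $r_{t,i}$ are the blocks belonging to player $i$.
The integrand is the influence function of player $i$ at the point $\theta_t$ of the regularization path.

To treat fixed and noisy labels together, write $y=\bar y+\zeta$.
Here $\bar y$ is deterministic, and $\zeta$ is random with $\E(c^\top\zeta)^4\le\sigma^4\|c\|^4$ for all vectors $c$.
The case $\sigma=0$ is allowed. Choose $\Theta$ such that
\begin{equation}\label{eq:theta}
\bar y^\top(XX^\top+\lambda I)^{-1}\bar y\le\Theta^2,\qquad
\max\{\sigma,\|\bar y_1\|,\dots,\|\bar y_n\|\}\le\sqrt{\eta\lambda}\;\Theta .
\end{equation}
If $\bar y=Xw$, one can take $\Theta=\max\{\|w\|,\sigma/\sqrt{\eta\lambda}\}$. Finally, set
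\[
\kappa=\|v\|\Theta,\qquad
L=|F'(0)|+\kappa\|F''\|_\infty+\kappa^2\|F'''\|_\infty,\qquad
\Gamma=\int_0^1\|b_t\|\,\big(\E_\zeta\|r_t\|^2\big)^{1/2}dt .
\]

\begin{theorem}[Data Shapley as integrated influence]\label{thm:labels}
If $\eta\le1$, then
\[
\E_\zeta\|\phi(U)-\psi\|_1\;\le\;60\,\eta\,L\Gamma .
\]
In addition, $\E_\zeta\|\psi\|_1\le2L\Gamma$ and $\Gamma^2\le\|v\|^2\,\E_\zeta\big[y^\top(XX^\top+\lambda I)^{-1}y\big]$.
\end{theorem}

The error is thus an $O(\eta)$ fraction of the Cauchy--Schwarz bound on the size of the scores.
That bound cannot be replaced by $\|\psi\|_1$ itself: signed scores can cancel, and Appendix~\ref{app:lower} has an example with $\psi=0\ne\phi(U)$.

For concrete rates, take single training points and a validation point in the unit ball, squared loss with $|y_v|\le1$, and $1\le\lambda\le n$.
The expected error, summed over all $n$ points, is then as follows in every dimension.
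\begin{center}
\begin{tabular}{lccc}
\hline
Labels & $L$ & $\Gamma$ & $\E\|\phi(U)-\psi\|_1$\\
\hline
$y=Xw$, $\|w\|=O(1)$ & $O(1)$ & $O(1)$ & $O(1/\lambda)$\\
$y=Xw+\zeta$, $\|w\|,\sigma=O(1)$ & $O(1)$ & $O(\sqrt{n/\lambda})$ & $O(\sqrt n/\lambda^{3/2})$\\
any $y\in[-1,1]^n$ & $O(\sqrt{n/\lambda})$ & $O(\sqrt{n/\lambda})$ & $O(n/\lambda^2)$\\
\hline
\end{tabular}
\end{center}

The proof, in Appendix~\ref{app:labels}, bounds the error separately for each $t$.
The main inequality therefore remains true if $dt$ is replaced by any probability measure on $(0,1]$ in \eqref{eq:owen}, $\psi$ and $\Gamma$.
For example, the point mass at $t=1/2$ compares Data Banzhaf~\cite{banzhaf} with the influence function of a single model, trained with ridge $2\lambda$.

\section{Limits of second-moment scores}

In this section each player owns one point.
A \emph{second-moment score} is any rule that computes the value of point $i$ from $(x_i,y_i)$, $n$, $\lambda$, $X^\top X$, $X^\top y$, $\|y\|$ and the validation data.
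The class contains ridge leverage, influence functions, exact leave-one-out differences and all the scores defined above.

\begin{theorem}[Sharpness]\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $\eta,\lambda>0$ and $n\ge9(2+\eta)^4/\eta^2$.
There are two datasets of size $n$ with $\max_i\eta_i\le\eta$, the same $X^\top X$ and the same $x_1\ne0$, such that
\[
\phi_1(U_{\rm A})\ge\Big(1+\frac{\eta\ln n}{50}\Big)\ell_1^{(\lambda)}\ \text{ in the first},\qquad
\phi_1(U_{\rm A})\le(1+\eta)\,\ell_1^{(\lambda)}\ \text{ in the second}.
\]
\item[(b)] Let $\lambda$ be a sufficiently large integer.
Every second-moment score has $\ell_1$ distance at least $c\,k_\lambda/\lambda$ from $\phi(U_{\rm A})$ on some nonzero dataset in the unit ball.
\item[(c)] Let $\lambda$ be a sufficiently large integer, $n$ a multiple of $5\lambda$, and $F(z)=-z^2$.
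Every second-moment score has $\ell_1$ distance at least $c\,n/\lambda^2$ from $\phi(U)$ on some dataset of $n$ points in the unit ball, with labels in $[-1,1]$ and $\|v\|=1$.
The labels have the form $y=Xw$ with $\|w\|^2=2n/(5\lambda)$.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:lower}.
By (a), the term $\eta\ln n$ in (A) has the right order for both small and large $\eta$.
By (b), so do the $\ell_1$ bounds of Theorems~\ref{thm:lev} and~\ref{thm:val} for small $\eta$.
Part (c) matches the last row of the table, and with $n=5\lambda$ it matches the first row.
In particular, for points in the unit ball and $n\to\infty$, ridge leverage approximates every value $\phi_i(U_{\rm A})$ with vanishing worst-case relative error if and only if $\lambda/\ln n\to\infty$.

\section{Conclusion}

When each player is small relative to the ridge, Data Shapley for linear and kernel ridge regression can be approximated from one eigendecomposition, with no sampling of coalitions.
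Ridge leverage is the appropriate score for A-optimality, its weighted form handles any validation set, and integrated influence handles observed labels.
When players are not small, the second moments of the dataset no longer determine the values to good accuracy.
Our proofs use the quadratic training loss and a ridge that does not change with the coalition.
Whether comparable bounds hold for logistic regression remains open.

\appendix

\section{Proof of Theorem~\ref{thm:lev}}\label{app:lev}

In Appendices~\ref{app:lev}--\ref{app:labels} we divide $X$, $y$ and $\sigma$ by $\sqrt\lambda$ and assume $\lambda=1$.
This changes none of the utilities or scores, nor $\eta$, $\Theta$ or $\Gamma$. Write
\[
A_i=X_i^\top X_i,\quad A_S=\sum_{i\in S}A_i,\quad A=A_{[n]},\quad
R_S=(I+A_S)^{-1},\quad \bar R_t=\E_tR_S,\quad G_t=(I+tA)^{-1}.
\]
For each player put
\[
W_i=X_iR_{S\setminus\{i\}},\qquad T_i=W_iX_i^\top,\qquad N_i=(I+T_i)^{-1}.
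\]
These matrices are independent of the event $i\in S$. The Woodbury identity and $0\preceq T_i\preceq\eta_iI$ give
\begin{equation}\label{eq:wood}
R_{S\setminus\{i\}}-R_{S\cup\{i\}}=W_i^\top N_iW_i,\qquad
X_iR_{S\cup\{i\}}=N_iW_i,\qquad
\frac{I}{1+\eta_i}\preceq N_i\preceq I .
\end{equation}
Every set function $g$ satisfies $\frac{d}{dt}\E_tg=\sum_i\E_t\Delta_ig$. Hence
\[
Q_t:=-\frac{d}{dt}\bar R_t=\sum_i\E_t\big[W_i^\top N_iW_i\big].
\]

The first lemma says that subsampling acts on the expected inverse like an increase of the ridge.
Mourtada and Rosasco~\cite{mourtada} prove a trace inequality of this kind for i.i.d.\ samples, and Patil and Du~\cite{patil} prove asymptotic equivalences between subsampling and ridge regularization.
We need the semidefinite order, and obtain it from a Riccati inequality.
Comparing an expected covariance with a deterministic Riccati equation is a familiar idea in Kalman filtering with missing observations~\cite{sinopoli}.

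\begin{lemma}[Expected inverse]\label{lem:inv}
Let $p(t)=\int_0^t(1+(1-s)\eta)^{-1}ds$. For $t\in[0,1]$,
\[
G_t\preceq\bar R_t\preceq G_{p(t)}\preceq G_{t/(1+\eta)} .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's inequality for the operator convex map $Z\mapsto Z^{-1}$.
The last follows from $p(t)\ge t/(1+\eta)$.
For the middle one, condition on whether $i\in S$ and use \eqref{eq:wood}:
\[
\E_t[R_SA_iR_S]=\E_t\big[W_i^\top\big((1-t)I+tN_i^2\big)W_i\big]
\preceq\big(1+(1-t)\eta\big)\,\E_t\big[W_i^\top N_iW_i\big].
\]
Sum over $i$. Since $\E_t[(R_S-\bar R_t)A(R_S-\bar R_t)]\succeq0$, we get
\[
Q_t\succeq p'(t)\,\E_t[R_SAR_S]\succeq p'(t)\,\bar R_tA\bar R_t .
\]
Therefore $\frac{d}{dt}\bar R_t^{-1}=\bar R_t^{-1}Q_t\bar R_t^{-1}\succeq p'(t)A$.
As $\bar R_0=I$, integration gives $\bar R_t^{-1}\succeq I+p(t)A$.
\end{proof}

The marginal gains of $U_{\rm A}$ involve $R_S^2$.
Squaring does not preserve the semidefinite order, so Lemma~\ref{lem:inv} does not control them directly.
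We compare $\E_tR_S^2$ with an exact derivative in $t$.

\begin{lemma}[Integrated squared inverse]\label{lem:sq}
\[
(I+A)^{-1}\;\preceq\;\int_0^1\E_tR_S^2\,dt\;\preceq\;
\Big(1+\eta\ln\Big(1+\frac{\|A\|}{1+\eta}\Big)\Big)(I+A)^{-1}.
\]
\end{lemma}

\begin{proof}
We have $R_S-R_S^2=R_SA_SR_S$. By \eqref{eq:wood}, its expectation is $t\sum_i\E_t[W_i^\top N_i^2W_i]$, and so
\begin{equation}\label{eq:Q}
\frac{t}{1+\eta}\,Q_t\;\preceq\;\bar R_t-\E_tR_S^2\;\preceq\;t\,Q_t .
\end{equation}
Since $\frac{d}{dt}(t\bar R_t)=\bar R_t-tQ_t$, this can be written as
\[
\frac{d}{dt}(t\bar R_t)\;\preceq\;\E_tR_S^2\;\preceq\;
\frac{1}{1+\eta}\,\frac{d}{dt}(t\bar R_t)+\frac{\eta}{1+\eta}\,\bar R_t .
\]
The derivative integrates to $\bar R_1=(I+A)^{-1}$, which proves the lower bound.
By Lemma~\ref{lem:inv}, the integral of the right side is at most
\[
\frac{1}{1+\eta}(I+A)^{-1}+\frac{\eta}{1+\eta}\int_0^1G_{t/(1+\eta)}\,dt .
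\]
This matrix is a function of $A$. At an eigenvalue $a=(1+\eta)z$ of $A$, its value multiplied by $1+a$ is
\[
\frac1{1+\eta}+\frac{\eta}{1+\eta}\,\frac{\ln(1+z)}{z}+\eta\ln(1+z)\;\le\;1+\eta\ln(1+z),
\]
where $\ln(1+z)/z$ is read as $1$ at $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
Fix $i$ and write $\ell_i=\ell_i^{(1)}$.
We apply both lemmas to the other $n-1$ players, whose total $A_{-i}=A-A_i$ has norm at most $(n-1)\eta$.

\medskip\noindent\textbf{Proof of (A).}
Put $Y=W_iW_i^\top=X_iR_{S\setminus\{i\}}^2X_i^\top$, $Z=X_i(I+A_{-i})^{-1}X_i^\top$ and $C=1+\eta\ln n$.
By \eqref{eq:wood} and Lemma~\ref{lem:sq},
\[
\Delta_iU_{\rm A}=\Tr(N_iY),\qquad Z\preceq\int_0^1\E_tY\,dt\preceq CZ .
\]
The function $\Phi(Z)=\Tr(Z(I+Z)^{-1})$ is increasing and concave on positive semidefinite matrices, and $\ell_i=\Phi(Z)$ by the Woodbury identity.
For the lower bound,
\[
\phi_i(U_{\rm A})\ge\frac{\Tr Z}{1+\eta_i}\ge\frac{\ell_i}{1+\eta_i}.
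\]
For the upper bound, $Y\preceq T_i$ implies $N_i\preceq(I+Y)^{-1}$, so $\Delta_iU_{\rm A}\le\Phi(Y)$.
Jensen's inequality now gives $\phi_i(U_{\rm A})\le\Phi(CZ)\le C\,\Phi(Z)=C\ell_i$.

\medskip\noindent\textbf{The $\ell_1$ bound.}
Both vectors sum to $k_\lambda$, so their distance is $2\sum_i(\ell_i-\phi_i(U_{\rm A}))_+$. Apply the lower bound in (A).

\medskip\noindent\textbf{Proof of (D).}
Let $U_{\rm A}^{(s)}$ be the A-optimality utility with ridge $s$.
The identity $\ln(1+a)=\int_1^\infty\frac{a}{a+s}\frac{ds}{s}$ gives $U_{\rm D}=\int_1^\infty U_{\rm A}^{(s)}\,ds/s$.
The lower bound follows from linearity and the lower bound in (A), applied at each $s\ge1$.

For the upper bound, $\Delta_iU_{\rm D}=\ln\det(I+T_i)\le\Tr T_i$.
Also $I+pA\preceq(1+\eta p)(I+pA_{-i})$ for $p\ge0$. Lemma~\ref{lem:inv} therefore gives
\[
\phi_i(U_{\rm D})\le\int_0^1\big(1+\eta p(t)\big)\Tr\big(X_iG_{p(t)}X_i^\top\big)\,dt .
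\]
Change variables to $p=p(t)$. We have $p(1)\le1$ and $dt/dp=1+(1-t)\eta=(1+\eta)e^{-\eta p}$.
Since $(1+\eta p)e^{-\eta p}\le1$,
\[
\phi_i(U_{\rm D})\le(1+\eta)\int_0^1\Tr(X_iG_pX_i^\top)\,dp=(1+\eta)\,\psi_i^{\rm D},
\]
where the last step substitutes $s=1/p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:val}}\label{app:val}

Fix $t\in(0,1]$ and omit it from the subscripts of $G$, $\bar R$ and $Q$.
For $v\in\R^d$, let $a(v)$ be the random vector with blocks $a_i=N_i^{1/2}W_iv$, and let $b(v)=XGv$.
By \eqref{eq:wood}, $\|a_i\|^2$ is the marginal gain of player $i$ when $M=vv^\top$.

\begin{lemma}[Bias and fluctuation]\label{lem:ab}
Let $\eta\le1$. For all $v,v'\in\R^d$, with $a=a(v)$ and $b=b(v)$,
\begin{gather}
|v^\top(\bar R-G)v'|\le\eta t\,\|b(v)\|\,\|b(v')\|,\label{eq:bil}\\
\E_t\|a\|^2\le4\|b\|^2,\qquad
\|\E_ta-b\|\le2\eta\|b\|,\qquad
\E_t\|a-b\|^2\le7\eta\|b\|^2.\label{eq:ab}
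\end{gather}
\end{lemma}

\begin{proof}
Put $D=\bar R-G$. For $z\ge0$,
\[
\frac{1}{1+z/(1+\eta)}-\frac1{1+z}\le\frac{\eta z}{(1+z)^2}.
\]
Hence Lemma~\ref{lem:inv} gives $0\preceq D\preceq\eta t\,GAG\preceq\eta G$.
Cauchy--Schwarz for the form $D$ proves \eqref{eq:bil}.
The same chain gives $tDAD\preceq DG^{-1}D\preceq\eta D\preceq\eta^2t\,GAG$, that is,
\begin{equation}\label{eq:mean}
\|X\bar Rv-b\|\le\eta\|b\| .
\end{equation}

Next, $\E_t\|R_Sv\|^2\ge2v^\top G\bar Rv-\|Gv\|^2$ and $G-G^2=tGAG$. With $v'=(I-2G)v$, these imply
\[
v^\top(\bar R-\E_tR_S^2)v\le t\|b\|^2+v^\top Dv' .
\]
The matrix $I-2G$ has norm at most one and commutes with $GAG$, so $\|b(v')\|\le\|b\|$.
By \eqref{eq:bil}, the right side is at most $(1+\eta)t\|b\|^2$. Now \eqref{eq:Q} yields
\begin{equation}\label{eq:energy}
\E_t\|a\|^2=v^\top Qv\le(1+\eta)^2\|b\|^2\le(1+3\eta)\|b\|^2,
\end{equation}
which proves the first inequality in \eqref{eq:ab}.

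Conditioning on whether $i\in S$ gives
\[
X_i\bar Rv=\E_t\big[\big((1-t)N_i^{-1/2}+tN_i^{1/2}\big)a_i\big].
\]
The matrix multiplying $a_i$ is within $\eta/2$ of $I$ in norm.
Thus $\|\E_ta-X\bar Rv\|\le\frac\eta2(\E_t\|a\|^2)^{1/2}\le\eta\|b\|$, and \eqref{eq:mean} gives the second inequality.
For the third, use the second together with \eqref{eq:energy}:
\[
\E_t\|a-b\|^2=\E_t\|a\|^2-\|b\|^2-2b^\top(\E_ta-b)\le(3\eta+4\eta)\|b\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
Both $\phi(U_M)$ and $\psi^M$ are nonnegative.
Both sum to $U_M([n])$, the latter because $\int_0^1G_tAG_t\,dt=I-G_1$.
The claim is therefore trivial for $\eta>1$.
The two vectors and their sum are linear in $M$, so we may also assume $M=vv^\top$. Then
\[
\phi_i(U_M)=\int_0^1\E_t\|a_i\|^2dt,\qquad\psi_i^M=\int_0^1\|b_i\|^2dt .
\]
By convexity, $\|b_i\|^2-\E_t\|a_i\|^2\le2\|b_i\|\,\|\E_ta_i-b_i\|$.
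By Cauchy--Schwarz and \eqref{eq:ab}, the right sides sum to at most $4\eta\|b\|^2$. Hence
\[
\|\phi(U_M)-\psi^M\|_1=2\sum_i\big(\psi_i^M-\phi_i(U_M)\big)_+
\le8\eta\int_0^1\|b\|^2dt=8\eta\,U_M([n]).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:labels}}\label{app:labels}

We keep the notation of Appendix~\ref{app:val}, so that $b=b_t$, and write $r=r_t=(I+tXX^\top)^{-1}y$. Put
\[
P=P(S)=v^\top\theta_S,\qquad P_0=v^\top\theta_t,\qquad
B=\E_tP-P_0,\qquad s=\big(\E_t(P-P_0)^2\big)^{1/2}.
\]
Let $\rho$ be the vector with blocks $\rho_i=N_i^{1/2}(y_i-X_i\theta_{S\setminus\{i\}})$.
The normal equations give $\theta_{S\cup\{i\}}-\theta_{S\setminus\{i\}}=R_{S\cup\{i\}}X_i^\top(y_i-X_i\theta_{S\setminus\{i\}})$, so by \eqref{eq:wood},
\begin{equation}\label{eq:jump}
\Delta_iP=a_i^\top\rho_i .
\end{equation}
We first show that $\rho$ approximates $r$ as well as $a$ approximates $b$.

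\begin{lemma}[Residuals]\label{lem:res}
For every fixed $y$, the three inequalities \eqref{eq:ab} hold with $(\rho,r)$ in place of $(a,b)$.
Moreover, $|B|\le\eta t\|b\|\|r\|$.
\end{lemma}

\begin{proof}
If $y=Xw$, then $\theta_S=w-R_Sw$ and $\theta_t=w-Gw$.
Hence $\rho=a(w)$, $r=b(w)$ and $B=-v^\top(\bar R-G)w$, and Lemma~\ref{lem:ab} applies.

In general, replace $X$ by $[\sqrt{1-\varepsilon}\,X,\ \sqrt{\varepsilon\eta}\,I]$ and $v$ by $(v,0)$.
Each player's block still has squared norm at most $\eta$.
The new matrix has full row rank, so $y$ lies in its range and the inequalities hold.
They involve only $\rho$, $r$, $b$ and $B$, which are continuous in the feature matrix.
Let $\varepsilon\to0$.
\end{proof}

Write $\|Z\|_*=(\E_\zeta\|Z\|^2)^{1/2}$ for the root mean square over the noise, with $S$ held fixed.

\begin{lemma}[Predictions]\label{lem:pred}
For every $S$ and $i$,
\[
\|P\|_*,\ \|P_0\|_*\le2\kappa,\qquad
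\|\Delta_iP\|_*\le3\eta\kappa,\qquad
\|B\|_*\le\eta\kappa,\qquad
(\E_\zeta s^4)^{1/4}\le4\sqrt\eta\,\kappa .
\]
\end{lemma}

\begin{proof}
The quantities $P$, $P_0$, $\Delta_iP$ and $B$ are linear in $y$, and $s$ is a seminorm in $y$.
By Minkowski's inequality, we may bound the contributions of $\bar y$ and $\zeta$ separately and add them.
We will use $t\|b\|^2=v^\top(G-G^2)v\le\|v\|^2/4$ and $\|a_i\|\le\sqrt\eta\,\|v\|$.

\medskip\noindent\textbf{The labels $\bar y$.}
The minimum of $\|X\theta-\bar y\|^2+\|\theta\|^2$ equals $\bar y^\top(I+XX^\top)^{-1}\bar y\le\Theta^2$.
Deleting or downweighting rows cannot increase this minimum.
So $\|\theta_S\|$, $\|\theta_t\|$ and $\sqrt t\,\|r\|$ are at most $\Theta$, and $|P|,|P_0|\le\kappa$.
Lemma~\ref{lem:res} gives $|B|\le\eta\kappa/2$.
By \eqref{eq:theta}, $\|\rho_i\|\le2\sqrt\eta\,\Theta$, and hence $|\Delta_iP|\le2\eta\kappa$.
The Efron--Stein inequality, \eqref{eq:jump} and Lemma~\ref{lem:res} give
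\[
\Var_tP\le t(1-t)\sum_i\E_t(\Delta_iP)^2\le t\eta\|v\|^2\,\E_t\|\rho\|^2\le4\eta\kappa^2 .
\]
Thus $s\le2\sqrt\eta\,\kappa+|B|\le3\sqrt\eta\,\kappa$.

\medskip\noindent\textbf{The noise $\zeta$.}
A linear form $c^\top\zeta$ has $L^2$ and $L^4$ norms at most $\sigma\|c\|\le\sqrt\eta\,\Theta\|c\|$, so it suffices to bound coefficient vectors.
Those of $P$ and $P_0$ are $X_SR_Sv$ and $tb$, each of norm at most $\|v\|/2$.
This contributes at most $\sqrt\eta\,\kappa/2$ to each of $P$ and $P_0$.
It contributes at most $\sqrt\eta\,\kappa$ to $s$, because $\E_\zeta s^4\le\E_t\E_\zeta(P-P_0)^4$.

With $q=N_i^{1/2}a_i$, the coefficient vector of $\Delta_iP$ has squared norm
\[
q^\top\big(I+W_iA_{S\setminus\{i\}}W_i^\top\big)q\le q^\top(I+T_i)q=\|a_i\|^2\le\eta\|v\|^2 ,
\]
which contributes at most $\eta\kappa$.
Finally, Lemma~\ref{lem:res} and $\|r\|\le\|y\|$ show that the coefficient vector of $B$ has norm at most $\eta\|v\|/2$, which contributes at most $\eta\kappa/2$.
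\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $L_2=\|F''\|_\infty$, $L_3=\|F'''\|_\infty$, $f=F'(P)$ and $f_0=F'(P_0)$.
Lemma~\ref{lem:pred} gives $\|f\|_*,\|f_0\|_*\le2L$.
Since $P(S)$ is one of $P(S\cup\{i\})$ and $P(S\setminus\{i\})$, Taylor's theorem and \eqref{eq:jump} give
\[
\Delta_iU=f\,a_i^\top\rho_i+\delta_i,\qquad|\delta_i|\le\tfrac12L_2(\Delta_iP)^2 .
\]
With $e_i=(a_i-b_i)^\top r_i+b_i^\top(\rho_i-r_i)$, we obtain the identity
\begin{equation}\label{eq:five}
\Delta_iU-f_0b_i^\top r_i
=\delta_i+(f-f_0)b_i^\top r_i+f_0e_i+(f-f_0)e_i+f\,(a_i-b_i)^\top(\rho_i-r_i).
\end{equation}
For each of the five terms $Z_i$ on the right, we bound $\E_\zeta\sum_i|\E_tZ_i|$ by a multiple of
\[
\omega:=\eta L\,\|b\|\,\|r\|_* .
\]
Each step uses Cauchy--Schwarz and Lemmas~\ref{lem:ab}--\ref{lem:pred}. Note that $a$ and $b$ do not depend on $\zeta$.

\medskip\noindent\textbf{First term.}
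We have $\|\Delta_iP\|_*^2\le3\eta\kappa\,\|a_i\|\,\|\rho_i\|_*$. The contribution is at most
\[
\tfrac32L_2\eta\kappa\;\E_t\big[\|a\|\,\|\rho\|_*\big]\le6\omega .
\]

\noindent\textbf{Second term.}
Taylor's theorem gives $|\E_tf-f_0|\le L_2|B|+\frac12L_3s^2$.
Hence $\|\E_tf-f_0\|_*\le\eta(L_2\kappa+8L_3\kappa^2)\le8\eta L$.
As $\sum_i|b_i^\top r_i|\le\|b\|\|r\|$, the contribution is at most $8\omega$.

\medskip\noindent\textbf{Third term.}
For fixed labels,
\[
\sum_i|\E_te_i|\le\|\E_ta-b\|\,\|r\|+\|b\|\,\|\E_t\rho-r\|\le4\eta\|b\|\|r\| .
\]
Since $\|f_0\|_*\le2L$, the contribution is at most $8\omega$.

\medskip\noindent\textbf{Fourth term.}
For fixed labels,
\[
\sum_i\E_t|(f-f_0)e_i|
\le L_2\,\E_t\Big[|P-P_0|\big(\|a-b\|\|r\|+\|b\|\|\rho-r\|\big)\Big]
\le2\sqrt{7\eta}\;L_2\,s\,\|b\|\|r\| .
\]
Since $\|s\|_*\le4\sqrt\eta\,\kappa$, the contribution is at most $8\sqrt7\,\omega\le22\omega$.

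\medskip\noindent\textbf{Fifth term.}
Averaging over $\zeta$ first bounds the contribution by
\[
\E_t\big[\|f\|_*\,\|a-b\|\,\|\rho-r\|_*\big]\le2L\cdot7\eta\,\|b\|\,\|r\|_*=14\omega .
\]

\noindent\textbf{Integration.}
Adding the five bounds in \eqref{eq:five} gives, for every $t\in(0,1]$,
\[
\E_\zeta\sum_i\Big|\E_t\Delta_iU-F'(v^\top\theta_t)\,b_{t,i}^\top r_{t,i}\Big|\le58\,\eta L\,\|b_t\|\,\|r_t\|_* .
\]
Integrating over $t$ proves the main inequality.
The bound $\E_\zeta\|\psi\|_1\le2L\Gamma$ follows from $\|f_0\|_*\le2L$.
The bound on $\Gamma$ follows from Cauchy--Schwarz and
\[
\int_0^1\|b_t\|^2dt=v^\top(I-G_1)v\le\|v\|^2,\qquad
\int_0^1\|r_t\|^2dt=y^\top(I+XX^\top)^{-1}y.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Each part uses two datasets with the same second moments.
Points with $x_i=0$ and $y_i=0$ have value zero and do not affect other values, so we use them as padding.
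In (a) and (b) all labels are zero. Let $h(z)=z/(1+z)$.

\medskip\noindent\textbf{Part (a).}
By scaling, take $\lambda=1$.
Let $N=\lfloor(n-1)/2\rfloor\ge n/3$, and let $u,e_1,\dots,e_N$ be orthonormal.
Both datasets contain $x_1=\varepsilon u$.
For each $j\in[N]$, the first also contains the pair $\sqrt{\eta/2}\,(u\pm e_j)$, and the second contains the pair $\sqrt\eta\,u,\ \sqrt\eta\,e_j$.
The matrices $X^\top X$ agree. As $\varepsilon\to0$, \eqref{eq:wood} gives
\begin{equation}\label{eq:probe}
\frac{\phi_1(U_{\rm A})}{\ell_1^{(1)}}\longrightarrow(1+\eta N)\int_0^1\E_t\|R_Su\|^2dt,
\end{equation}
where $S$ ranges over subsets of the other points.

In the second dataset, $\|R_Su\|^2=(1+k\eta)^{-2}$, where $k$ counts the copies of $\sqrt\eta\,u$ in $S$.
After integration over $t$, this count is uniform on $\{0,\dots,N\}$. The limit in \eqref{eq:probe} is therefore
\[
\frac{1+\eta N}{N+1}\sum_{k=0}^N\frac1{(1+k\eta)^2}
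\le\frac{1+\eta N}{N+1}\Big(1+\frac{N}{1+\eta N}\Big)<1+\eta .
\]

In the first dataset, let $k_1$ and $k_2$ count the pairs with exactly one and exactly two members in $S$.
Put $\beta=\eta/(2+\eta)$. Solving $(I+A_S)z=u$ gives
\[
\|R_Su\|^2=\frac{1+\beta^2k_1}{\Pi^2},\qquad\Pi=1+\beta k_1+\eta k_2 .
\]
Since $\E_t\Pi\le1+t\eta N$, Jensen's inequality gives $\int_0^1\E_t\Pi^{-2}dt\ge1/(1+\eta N)$.
Now suppose that $1/(N\beta)\le t\le1/(2+\eta)$.
Conditional on a given pair having exactly one member in $S$, the mean of $\Pi$ is at most
$2+2Nt\beta+\eta Nt^2\le5Nt\beta$.
A second application of Jensen's inequality gives
\[
\beta^2\,\E_t\big[k_1\Pi^{-2}\big]\ge\frac{2Nt(1-t)\beta^2}{(5Nt\beta)^2}\ge\frac1{25Nt}.
\]
The endpoints of this range of $t$ have ratio $N\eta/(2+\eta)^2\ge\sqrt n$.
The limit in \eqref{eq:probe} is thus at least
\[
1+\frac{(1+\eta N)\ln n}{50N}>1+\frac{\eta\ln n}{50}.
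\]
Both inequalities are strict, so they hold for small positive $\varepsilon$.

\medskip\noindent\textbf{Part (b).}
Let $d=1$. Both datasets begin with $\lambda$ copies of $1$.
The first has $\lambda$ further copies of $1$ and $3\lambda$ zeros, and the second has $4\lambda$ copies of $1/2$.
In both, $X^\top X=2\lambda$ and $k_\lambda=2/3$.
The total Shapley value of the first $\lambda$ points is $\int_0^1\E_tg(V)\,dt$, where
\[
g(z)=\lambda\big(h(z+1/\lambda)-h(z)\big),\qquad V=\frac1\lambda\sum_{j\in S\setminus\{1\}}x_j^2 .
\]
The mean of $V$ is the same in both datasets, and its variance is larger in the first by $3t(1-t)/(4\lambda)$.
In both, $\E_t|V-\E_tV|^3=O(\lambda^{-3/2})$ uniformly in $t$.
On $[0,2]$ we have $g''\ge6/4^4$ and $|g'''|\le24$.
Taylor expansion about the mean shows that the two totals differ by $\Omega(1/\lambda)$.
A second-moment score gives these points the same total in both datasets, so its error in one of them is at least half of this difference.

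\medskip\noindent\textbf{Part (c).}
Let $k=n/(5\lambda)$, $d=2k$ and $v=(2k)^{-1/2}\sum_je_j$.
For each $j\le k$, both datasets contain $\lambda$ copies of the labelled point $(e_j,1)$. Call these points positive.
For each $j>k$, the first dataset contains $4\lambda$ copies of $(e_j/2,-1/2)$, and the second contains $\lambda$ copies of $(e_j,-1)$ and $3\lambda$ zeros.
All second moments agree, and $y=Xw$ with $w\in\{\pm1\}^{2k}$.
Also $v^\top\theta_t=0$ for all $t$, so $\psi=0$.

Put $Z_+=\sum_{j\le k}(\theta_S)_j$ and $Z_-=-\sum_{j>k}(\theta_S)_j$. These depend on disjoint sets of players, and
\[
U=-\frac{Z_+^2}{2k}+\frac{Z_+Z_-}{k}-\frac{Z_-^2}{2k}.
\]
Let $h_m(t)=\E\,h(\mathrm{Bin}(m,t)/m)$ be the $m$-th Bernstein polynomial of $h$.
Then $\E_tZ_+=kh_\lambda(t)$ and $\E_tZ_-=kh_m(t)$, where $m=4\lambda$ in the first dataset and $m=\lambda$ in the second.

By efficiency, the first term of $U$ gives the positive points a total of $-k/8=-k\int_0^1h_\lambda h_\lambda'\,dt$.
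By \eqref{eq:owen} and independence, the second gives them $k\int_0^1h_mh_\lambda'\,dt$. The third gives them nothing.
Their total Shapley value is therefore
\[
k\int_0^1(h_m-h_\lambda)\,h_\lambda'\,dt ,
\]
which is zero in the second dataset.
For the first, we use two classical facts about Bernstein polynomials of a function $h\in C^2[0,1]$~\cite{lorentz}: uniformly on $[0,1]$, $h_m'\to h'$ and $m(h_m-h)\to\frac12t(1-t)h''$.
As $\lambda\to\infty$, the total is
\[
(1+o(1))\,\frac{3k}{4\lambda}\int_0^1\frac{t(1-t)}{(1+t)^5}\,dt=(1+o(1))\,\frac{3}{640}\,\frac{n}{\lambda^2},
\]
where the $o(1)$ does not depend on $k$.
As in (b), every second-moment score errs by at least half of this amount on one of the two datasets.
\end{proof}

\end{document}
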